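# CAUSAL ATTRIBUTION FROM REPEATED FRAMES WHEN THE ACTOR'S VIEW IS LIMITED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attribution from video usually assumes that a recorded frame shows every confounder. We instead treat each frame as a noisy view of an arbitrary hidden state. We assume that this state would suffice for attribution if it were known, and that $K$ frames taken before the action are i.i.d. given it. We also assume that the probabilities of the alternative action and of the observed evidence have bounded unbiased estimates from $m$ frames. For actions, this holds whenever the actor's private information is worth at most $m$ frames. We need no completeness or rank condition, and the counterfactual outcome may depend on the hidden state arbitrarily.

We prove that an overlap-weighted attribution is identified in every such model exactly when $K\ge 2m$. If, in addition, the alternative action always has probability at least $\epsilon$, the worst-case width of the identified set for the unweighted attribution is exactly $1/T_{\lfloor K/m\rfloor}\big(\frac{1+\epsilon}{1-\epsilon}\big)$, where $T$ denotes a Chebyshev polynomial. This width decays exponentially, whereas conditioning on the frames can leave a bias of order $K^{-1/2}$. When the unbiased estimates are $[0,1]$-valued, norm-bounded linear functions of given features, the minimax rate from $n$ videos is $n^{-1/2}+(m/nK)^{1/4}$, uniformly over feature maps. For the unweighted target, order $m\log n$ frames are necessary and sufficient for this rate.

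## 1 INTRODUCTION

Causal attribution asks whether a recorded episode would have ended differently under another action. Anonymous (2027) estimate this counterfactual from other videos of the same environment, without counterfactual labels. Their guarantee requires the first frame to reveal every condition that affects both the action and the outcome. They name missed conditions as the limitation of their framework, and suggest more views or partial identification as remedies. We determine how much more views can achieve when the actor's own view is limited.

Consider a person who glances at the dim charge light of a vacuum cleaner before deciding whether to press its button. The charge affects both the decision and whether the cleaner runs. A camera sees the same light through its own noise, and it does not record the person's glance. Conditioning on a frame therefore leaves confounding. The example also contains a useful restriction. The charge influences the decision only through what the person sees, and the person sees no more than a few frames would show.

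Three lines of work apply to this problem. Adjustment methods treat the frames as the confounder (Tian & Wu, 2025; Anonymous, 2027), and so inherit their noise. Measurement error methods correct for this noise when its law is known or recoverable (McCaffrey et al., 2013; Kuroki & Pearl, 2014). Proxy methods avoid recovering that law, but point identification then needs completeness or bridge functions on both the action and outcome sides (Miao et al., 2018; Kallus et al., 2021; Jung, 2026). These conditions ask the camera to capture the hidden state, or at least the part of it that drives the outcome.

We compare the camera with the actor instead. If the actor's glance can be simulated from a few frames, then some function of those frames is an unbiased estimate of the hidden propensity. Two independent groups of frames let us learn such a function. Further groups let us replay the decision in the same hidden state, and the replays give inverse propensity weights with exponentially small bias.

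Under the assumptions of Sec. 2, our contributions are as follows:

- We show that $2m$ frames are necessary and sufficient to identify an overlap-weighted attribution (Thm. 3).
- Under positivity, we give the exact worst-case width of the identified set for the unweighted attribution (Thm. 4).
- For policies in a ball of a feature space, we give a dimension-free estimator and a matching lower bound (Thms. 5 and 6). The guarantee needs no lower bound on how informative the frames are.
- We show that conditioning on $K$ frames, or taking one frame from each of $K$ different cameras, leaves worst-case error of order $K^{-1/2}$ (Prop. 1).

## 2 PRELIMINARIES

Each video has a hidden state $U$ in an arbitrary standard Borel space. We observe a context $X$, frames $V_1,\dots,V_K$ taken before the action, a finite-valued action $A$, and an outcome $Y\in\{0,1\}$. The context is a function of $U$. It holds whatever is recorded exactly and may be shared with the actor, such as the first frame. Concurrent actions can be placed in $X$ or made components of $A$.

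Fix an observed action $a$ and an alternative $a'\ne a$. Write $Y'=Y_{a'}$ for the potential outcome and $J=\mathbb I\{A=a'\}$. The evidence indicator $D$ is either $\mathbb I\{A=a,Y=y\}$ or $\mathbb I\{A=a\}$. Define

$$\pi=\Pr(J=1\mid U),\qquad \rho=\Pr(D=1\mid U),\qquad \mu=\Pr(Y'=1\mid U).$$

For a known weight $w=w(X)\in[0,1]$, our targets are

$$\psi=\frac{\mathbb E[wDY']}{\mathbb E[wD]},\qquad \psi^\circ=\frac{\mathbb E[w\rho\pi\mu]}{\mathbb E[w\rho\pi]}. \tag{1}$$

We assume that both denominators are positive. With $D=\mathbb I\{A=a,Y=y\}$ and a rescaled kernel $w$, the target $\psi$ is the localized attribution of Anonymous (2027). The target $\psi^\circ$ is its overlap-weighted version (Li et al., 2018). Under Ass. 3 below, it restricts attention to videos in which an independent second decision in the same state would have been $a'$.

Fix an integer $m\ge1$. A *block* $Z$ consists of $X$ and $m$ frames drawn from the frame law given $U$. The recorded frames form $B=\lfloor K/m\rfloor$ disjoint blocks $Z_1,\dots,Z_B$. For a bounded measurable function $f$ of a block, write $\bar f=\mathbb E[f(Z)\mid U]$.

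**Assumption 1 (Consistency).** $Y=Y_A$.

**Assumption 2 (Repeated frames).** Given $U$, the frames are i.i.d. and independent of the action and the potential outcomes.

**Assumption 3 (Latent ignorability).** $Y'\perp\!\!\!\perp J\mid U$ and $Y'\perp\!\!\!\perp D\mid U$.

**Assumption 4 (Readability).** There are bounded functions $q_J$ and $q_D$ with $\bar q_J=\pi$ and $\bar q_D=\rho$. We call them *readouts*. They are unknown and need not be unique.

**Assumption 5 (Positivity).** $\pi\ge\epsilon$ almost surely, for some $\epsilon\in(0,1)$.

**Discussion of these assumptions in video understanding.** Anything that persists across frames, such as camera pose, belongs to $U$. If $U=X$, then Ass. 2 and 4 hold with constant frames, and Ass. 3 follows from the assumptions of Anonymous (2027).

Ass. 4 is the new condition. Suppose the actor decides from $X$ and a private signal that can be simulated from a fresh block. This is the comparison of experiments of Blackwell (1953). The probability of any action given that block is then a $[0,1]$-valued readout, whatever the policy and the dimension of $U$.

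The assumption can also hold for an actor who knows $U$ exactly. Suppose $U$ takes $m+1$ values with distinct frame laws. For $u\ne u'$, choose a bounded function of one frame with mean 1 under $u$ and mean 0 under $u'$. A product of $m$ such functions on distinct frames reads $\mathbb I\{U=u\}$. Hence every function of $U$ has a readout.

The two choices of $D$ serve different purposes.

- With $D=\mathbb I\{A=a,Y=y\}$, Ass. 3 holds if actions are unconfounded and the potential outcomes are independent given $U$. Ass. 4 then also concerns the factual outcome. It holds, for example, if the actor and a sensor that triggers this outcome use $m$ fresh frames between them.
- With $D=\mathbb I\{A=a\}$, we make no cross-world assumption and place no condition on either outcome mechanism. Let $p_a=\mathbb E[wDY]/\mathbb E[wD]$. The probability of necessity lies between $1-\psi/p_a$ and $(1-\psi)/p_a$, and it equals the former under monotonicity (Tian & Pearl, 2000).

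In both cases, $\mu$ is an arbitrary measurable function of $U$.

## 3 LIMITATIONS OF EXISTING USES OF FRAMES

Two uses of extra frames come to mind first. One is to condition on all of them, and the other is to spread them over different sensors. Both remove confounding slowly.

**Proposition 1 (Conditioning and different cameras).** *Take a binary action, $D=1-J$, $w=1$, $m=1$, $\epsilon=1/4$, and $[0,1]$-valued readouts. Let $\theta=\mathbb E[DY']$.*

*(a) Under Ass. 1–5, the adjustment formula $\mathbb E[D\,\mathbb E(Y\mid J=1,X,V_1,\dots,V_K)]$ differs from $\theta$ by at most $K^{-1/2}$. In some model it differs by at least $K^{-1/2}/32$.*

*(b) Let the frames remain independent given $U$, but allow each its own law and its own readout. Then the worst-case width of the identified set for $\theta$ is of order $K^{-1/2}$ as $K\to\infty$.*

The proof is in Sec. F. In (b), each camera alone sees as much as the actor, yet no method improves on the order in (a). The exponential gain below therefore depends on repeating a view.

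## 4 METHODOLOGY

Sec. 4.1 identifies the readouts and uses them to identify or bound the targets. Sec. 4.2 constructs an estimator, and Sec. 4.3 treats approximate readouts.

### 4.1 IDENTIFICATION

Regressing the action on a block does not give a readout, because the regression shrinks toward the population mean. We replace the square in the squared loss by a product across two blocks. For $H\in\{J,D\}$, define

$$L_H(f)=\mathbb E\big[f(Z_1)f(Z_2)-2Hf(Z_1)\big]. \tag{2}$$

**Proposition 2 (Cross-frame loss).** *Suppose Ass. 1 and 2 hold and $K\ge2m$. With $h=\mathbb E[H\mid U]$,*

$$L_H(f)=\mathbb E(\bar f-h)^2-\mathbb E h^2 .$$

*Under Ass. 4, the bounded minimizers of $L_H$ are therefore exactly the readouts of $h$.*

The loss is observable, yet its excess value is the squared error as a function of the hidden state. No operator needs to be inverted to control this error. This is why completeness is unnecessary.

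**Theorem 3 (Exact frame threshold).**

*(a) Suppose Ass. 1–4 hold and $K\ge2m$. For every bounded minimizer $f_D$ of $L_D$,*

$$\psi^\circ=\frac{\mathbb E[wJYf_D(Z_1)]}{\mathbb E[wJf_D(Z_1)]}.$$

*(b) If $K\le2m-1$, two models satisfying Ass. 1–5 have the same observed law and different values of $\psi^\circ$. They can be chosen with binary frames, $[0,1]$-valued readouts and $\epsilon=1/4$.*

The proofs of Prop. 2 and Thm. 3 are in Sec. B. When the actor sees no more than one frame, two frames suffice.

The unweighted target also needs the factor $1/\pi$, which generally has no readout. Products of readouts across blocks do give every polynomial in $\pi$ of degree below $B$. Let $T_B$ be the Chebyshev polynomial of degree $B$, and define

$$\delta_B=1\Big/T_B\Big(\frac{1+\epsilon}{1-\epsilon}\Big)\ \le\ 2\Big(\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}\Big)^{B}.$$

Define $h_0,\dots,h_{B-1}$ by

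$$r(p):=\delta_B\,T_B\Big(\frac{1+\epsilon-2p}{1-\epsilon}\Big)=1-p\sum_{l=0}^{B-1}h_lp^l .$$

For bounded minimizers $f_J$ and $f_D$ of Eq. (2), set

$$\psi_*=\frac12+\frac{1}{\mathbb E[wD]}\,\mathbb E\Big[wJ\big(Y-\tfrac12\big)f_D(Z_B)\sum_{l=0}^{B-1}h_l\prod_{j=1}^{l}f_J(Z_j)\Big]. \tag{3}$$

**Theorem 4 (Exact worst-case width).** *Let $K\ge2m$.*

*(a) Under Ass. 1–5, $|\psi-\psi_*|\le\delta_B/2$.*

*(b) For every $\delta<\delta_B$, two models satisfying Ass. 1–5 have the same observed law and values of $\psi$ more than $\delta$ apart. They have binary frames, and for $m=1$ their readouts lie in $[0,1]$.*

The proof is in Sec. C. The width does not depend on the hidden state, the frame law or the localization weight. For $m=1$ and $\epsilon=1/4$, five frames leave a width below $0.01$. The bound also gives $\delta_B\le2e^{-2\sqrt\epsilon B}$. Order $\epsilon^{-1/2}$ blocks thus suffice for a fixed width, even though the alternative action may need $1/\epsilon$ replays to occur once.

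### 4.2 RATE-OPTIMAL ESTIMATOR

Let $\Phi$ be a known map from blocks to a separable Hilbert space, with $\|\Phi\|\le1$. It may be a normalized pretrained encoder or the feature map of a bounded kernel. For $R\ge1$, let $\mathcal C$ contain the vectors $b$ with $\|b\|\le R$ and $0\le\langle b,\Phi\rangle\le1$ everywhere. We now assume that

$$q_H=\langle b_H,\Phi\rangle\quad\text{with } b_H\in\mathcal C,\qquad H\in\{J,D\}. \tag{4}$$

Write $\Phi_j=\Phi(Z_j)$ and $k=\lfloor B/2\rfloor$. Let $F$ be the average of $\Phi_1,\dots,\Phi_k$, and let $F'$ be the average of $\Phi_{k+1},\dots,\Phi_{2k}$. We split $3n$ i.i.d. videos into three equal folds, and $\mathbb P_n$ averages over the fold in use. With $(u\otimes v)g=u\langle v,g\rangle$, define

$$\widehat\Sigma=\mathbb P_n[F\otimes F'],\qquad \widehat s_H=\mathbb P_n[HF].$$

Fix a failure probability $\alpha\in(0,1)$.

**Step 1 (pilot readouts).** On the first fold, let $\widehat b_H\in\mathcal C$ minimize $\langle b,\widehat\Sigma b\rangle-2\langle b,\widehat s_H\rangle$ to within $n^{-1/2}$.

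**Step 2 (undersmoothed readouts).** On the second fold, compute

$$\widetilde b_H=(\widehat\Sigma+\lambda I)^{-1}\widehat s_H,\qquad \lambda=\frac1n+\frac4{\sqrt{\alpha nk}}.$$

Set $\widetilde b_H=0$ if the inverse does not exist.

**Step 3 (replayed decisions).** For each video in the third fold, draw independent coins $\xi_j\sim\mathrm{Bernoulli}(\langle\widehat b_J,\Phi_j\rangle)$ for $j=1,\dots,B-1$. Let $N$ be their sum. Let $\chi(t)=1/t$ for $t\ge\epsilon/4$, continued by its tangent line on $[0,\epsilon/4]$. Set

$$\omega(j)=\chi\Big(\frac{j+1}{B}\Big),\qquad S=(B-1)\{\omega(N-\xi_1+1)-\omega(N-\xi_1)\}.$$

The weight $\omega(N)$ estimates the inverse propensity, and $S$ estimates its derivative. The corrected numerator is

$$\widehat\theta=\mathbb P_n\Big[wJY\Big\{\omega(N)\langle\widetilde b_D,\Phi_B\rangle+S\,\langle\widehat b_D,\Phi_B\rangle\,\langle\widetilde b_J-\widehat b_J,\Phi_1\rangle\Big\}\Big]. \tag{5}$$

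The estimators are

$$\widehat\psi=\frac{\widehat\theta}{\mathbb P_n[wD]},\qquad \widehat\psi^\circ=\frac{\mathbb P_n[wJY\langle\widetilde b_D,\Phi_1\rangle]}{\mathbb P_n[wJ\langle\widetilde b_D,\Phi_1\rangle]}.$$

Both are clipped to $[0,1]$, and set to zero if the denominator is not positive. Define the rate

$$r_n=n^{-1/2}+\Big(\frac{m}{nK}\Big)^{1/4}.$$

**Theorem 5 (Dimension-free error bound).** *Suppose Ass. 1–4 and Eq. (4) hold, and $K\ge2m$. With probability at least $1-\alpha$,*

$$|\widehat\psi^\circ-\psi^\circ|\le\frac{C\,r_n}{\mathbb E[w\rho\pi]}.$$

*If Ass. 5 also holds, then with probability at least $1-\alpha$,*

$$|\widehat\psi-\psi|\le\frac{C'\,r_n}{\mathbb E[wD]}+e^{-\epsilon B/4}.$$

*Here $C$ depends only on $(R,\alpha)$, and $C'$ only on $(R,\alpha,\epsilon)$.*

The proof is in Sec. D. The constants involve no dimension, eigenvalue or smoothness of $\mu$. The last term is at most $n^{-1/2}$ once $B\ge2\epsilon^{-1}\log n$.

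### 4.3 ADAPTING TO APPROXIMATE READOUTS

An actor may be only approximately readable. Suppose Ass. 1–3 and 5 hold and $K\ge2m$. Take any $[0,1]$-valued functions $f_J$ and $f_D$, and draw the coins from $f_J$. Lemma 8 below gives

$$\big|\mathbb E[wJY\omega(N)f_D(Z_B)]-\mathbb E[wDY']\big|\le\frac{16}{\epsilon^2}\|\bar f_J-\pi\|_2+\|\bar f_D-\rho\|_2+e^{-\epsilon B/4}. \tag{6}$$

By Prop. 2, minimizing Eq. (2) over any class of functions minimizes the two norms on the right. The cost of violating Ass. 4 is therefore at most linear in the distance to the class.

## 5 OPTIMALITY

The next theorem shows that neither the rate nor the order of the frame requirement can be improved. Its models satisfy Ass. 1–5 and Eq. (4). They have three-valued frames, one fixed two-dimensional feature map, $R=1$, $\epsilon=1/4$ and $w=1$. Both denominators in Eq. (1) are at least $3/16$.

**Theorem 6 (Lower bounds).** *Let $n\ge2$ and $K\ge m$. Consider any estimator based on $n$ videos.*

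*(a) In some such model, its error for $\psi$ is at least $r_n/200$ with probability at least $3/8$. The same holds for $\psi^\circ$.*

*(b) For every $\eta\in(0,1)$, there is $c_\eta>0$ with the following property. If $K\le c_\eta\,m\log n$, then in some such model the error for $\psi$ is at least $n^{-\eta}/14$ with probability at least $3/8$.*

The proof is in Sec. E. Thus $r_n$ is the minimax rate for $\psi^\circ$ for all $K\ge2m$. It is the minimax rate for $\psi$ once $K$ exceeds a sufficiently large multiple of $m\log n$.

The exponent $1/4$ has a simple source. A hidden condition that shifts the frame law by $s$ can bias attribution by order $s$. The actor's response to that condition changes the correlation between actions and frames only by order $s^2$.

## 6 CONCLUSION

When the actor's view is worth $m$ frames, attribution does not require recovering the hidden state. Under our assumptions, $2m$ repeated frames identify an overlap-weighted target, and further frames shrink the ambiguity in the unweighted target exponentially. We determined the frame threshold, the worst-case width, and the minimax rate for policies in a feature ball.

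## 7 LIMITATIONS AND FUTURE WORK

Our results do not cover a confounder that the actor perceives but the camera never does. They also require frames that are i.i.d. given the hidden state, which adjacent frames may violate. We do not remove cross-world assumptions: a point value for the probability of necessity still needs monotonicity or independence given the hidden state.

For $m>1$, the examples in Thm. 4(b) may use readouts outside $[0,1]$. The exact width for $[0,1]$-valued readouts remains open in that case. We have not optimized the exponential term of Thm. 5, and Step 1 may be a nonconvex problem. We report no experiments.

## REFERENCES

Anonymous. Causal attribution from video via counterfactual estimation. Under review at ICLR, 2027.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

D. Bruns-Smith, O. Dukes, A. Feller, and E. Ogburn. Augmented balancing weights as linear regression. arXiv:2304.14545, 2023.

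R. Carroll, D. Ruppert, L. Stefanski, and C. Crainiceanu. *Measurement Error in Nonlinear Models*. Chapman & Hall, 2006.

M. Chao and W. Strawderman. Negative moments of positive random variables. *JASA*, 67, 1972.

L. Davezies, X. D'Haultfœuille, and L. Laage. Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879, 2021.

B. Deaner. Controlling for latent confounding with triple proxies. arXiv:2204.13815, 2022.

A. Ghassami, Y. Zhang, I. Shpitser, and E. Tchetgen Tchetgen. Partial identification of causal effects using proxy variables. arXiv:2304.04374, 2023.

H. Guo, A. Ghassami, I. Shpitser, and E. Ogburn. Functional estimation under proxy-based full-law identification. arXiv:2609.15899, 2026.

J. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

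D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.

Y. Jung. Proximal balancing for causal effect estimation under unmeasured confounding. arXiv:2609.40051, 2026.

N. Kallus, X. Mao, M. Uehara, and Z. Zhang. Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029, 2021.

M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 101, 2014.

F. Li, K. Morgan, and A. Zaslavsky. Balancing covariates via propensity score weighting. *JASA*, 113, 2018.

D. McCaffrey, J. Lockwood, and C. Setodji. Inverse probability weighting with error-prone covariates. *Biometrika*, 100, 2013.

W. Miao, Z. Geng, and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 2018.

S. Shirota. Replication design, identification and minimax estimation of nonlinear latent covariance. arXiv:2612.09269, 2026.

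J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28, 2000.

Z. Tian and P. Wu. Semiparametric efficient inference for the probability of necessary and sufficient causation. *Statistics in Medicine*, 44, 2025.

R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.

P. Wang, Q. Huang, J. Huang, and Y. Zhou. Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257, 2026.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

## A RELATED WORK

**Proxies for hidden confounders.** The closest identification result is that of Kallus et al. (2021). They replace completeness by two bridge functions, one for the inverse propensity and one for the outcome. Our readouts resemble bridges, but they estimate probabilities rather than their inverses. The actor's limited view supplies them, and neither of the two standard bridges need exist. In exchange, we require identically distributed proxies.

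Jung (2026) balances a held-out proxy under an outcome-relevant completeness condition. Deaner (2022) and Guo et al. (2026) recover latent laws from three proxies. Ghassami et al. (2023) give bounds when completeness fails. Wang et al. (2026) treat weak proxies with guarantees that depend on proxy strength, whereas Thm. 5 is uniform over it. We know of no earlier counterpart of Thms. 3–6.

**Borrowed techniques.** Multiplying independent replicates to cancel noise is classical (Carroll et al., 2006), and a similar product appears in the loss of HaoChen et al. (2021). McCaffrey et al. (2013) seek unbiased inverse weights under a known error law. The binomial identity in Lemma 8 appears in Chao & Strawderman (1972). Chebyshev approximation and its dual moment matching are used by Wu & Yang (2019) and Davezies et al. (2021). Thresholds equal to about twice a degree occur for mixtures (Vandermeulen & Scott, 2019) and latent covariances (Shirota, 2026). Step 2 adapts undersmoothed ridge regression (Hirshberg & Wager, 2021; Bruns-Smith et al., 2023) to replicated noisy features.

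## B PROOF OF PROP. 2 AND THM. 3

**Convention for counterexamples.** Every counterexample in this paper has a binary action with $a=1$ and $a'=0$, no context, and $w=1$. We set $Y_1\equiv1$ and make $A$, $Y_0$ and the frames independent given $U$. With $y=1$, both choices of $D$ equal $1-J$, so $\rho=1-\pi$. Monotonicity and conditional independence of the potential outcomes both hold. The lower bounds therefore come from confounding alone.

### B.1 Proof of Prop. 2

Given $U$, the variables $f(Z_1)$, $f(Z_2)$ and $H$ are independent. Hence $L_H(f)=\mathbb E[\bar f^2-2h\bar f]$. Completing the square gives the identity. Under Ass. 4, the value $-\mathbb Eh^2$ is attained, and it is attained exactly when $\bar f=h$ almost surely. □

### B.2 Proof of Thm. 3

**Part (a).** By Prop. 2, $\bar f_D=\rho$. By Ass. 1 and 3, $\mathbb E[JY\mid U]=\pi\mu$. Ass. 2 then shows that the numerator is $\mathbb E[w\pi\mu\rho]$ and the denominator is $\mathbb E[w\pi\rho]$.

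**Part (b).** Let $U=p\in[0,1]$, with Bernoulli$(p)$ frames. Let $\nu$ be Lebesgue measure on $[0,1]$, and let $P_m$ be the shifted Legendre polynomial of degree $m$. Gauss quadrature gives a probability measure $\nu_G$ on the zeros of $P_m$ that has the same moments as $\nu$ up to degree $2m-1$. Define two models:

$$p\sim\nu,\qquad \pi=\frac{1+sP_m}2,\qquad \mu=\frac1{8\pi};$$

$$p\sim\nu'=\frac{\nu+\nu_G}2,\qquad \pi'=\frac{1+2sP_m}2,\qquad \mu'=\frac1{8\pi'}.$$

The Bernstein coefficients of a polynomial of degree $m$, indexed by the number of ones in a block, form a readout for it. For small $s>0$, the coefficients of $\pi$ and $\pi'$ lie in $[1/4,3/4]$. Both models then satisfy the assumptions.

The observed law is determined by the moments up to degree $K$ of $\nu$, $\pi\nu$ and $\pi\mu\nu$. Since $P_m$ vanishes on the support of $\nu_G$,

$$\pi'\nu'=\tfrac12\nu'+\tfrac s2P_m\nu,\qquad \pi'\mu'\nu'=\tfrac18\nu' .$$

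All these moments therefore agree between the models when $K\le2m-1$.

Let $g=\int P_m^2\,d\nu>0$. The numerator of $\psi^\circ$ is $1/16$ in both models. The denominators are $(1-s^2g)/4$ and $(1-2s^2g)/4$, so the targets differ. □

## C PROOF OF THM. 4

**Lemma 7 (Extrapolation measure).** *Let $I$ be a compact interval, $z\notin I$ and $\ell\ge1$. Let $\widetilde T_\ell$ be $T_\ell$ composed with an affine map from $I$ onto $[-1,1]$. There is a finitely supported signed measure $\tau$ on $I$ such that $\int g\,d\tau=g(z)$ for all polynomials of degree at most $\ell$. Its total variation is $\|\tau\|=|\widetilde T_\ell(z)|$.*

*Proof.* Use the Lagrange interpolation weights for $z$ at the $\ell+1$ extremal points of $\widetilde T_\ell$. These weights alternate in sign, as do the values $\pm1$ of $\widetilde T_\ell$. Hence $\|\tau\|=|\int\widetilde T_\ell\,d\tau|=|\widetilde T_\ell(z)|$. □

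**Part (a).** By Prop. 2, $\bar f_J=\pi$ and $\bar f_D=\rho$. Each product in Eq. (3) uses distinct blocks. Conditioning on $U$ therefore shows that the expectation in its numerator equals

$$\mathbb E\Big[w\rho\big(\mu-\tfrac12\big)\,\pi\sum_l h_l\pi^l\Big]=\mathbb E\big[w\rho\big(\mu-\tfrac12\big)\{1-r(\pi)\}\big].$$

By Ass. 3, $\psi=\mathbb E[w\rho\mu]/\mathbb E[w\rho]$. Thus

$$\psi-\psi_*=\frac{\mathbb E[w\rho(\mu-\frac12)\,r(\pi)]}{\mathbb E[w\rho]}.$$

The claim follows because $|r|\le\delta_B$ on $[\epsilon,1]$.

**Part (b), Step 1 (frame law).** Let the frames be Bernoulli with mean $(1+\cos\vartheta)/2$, and set

$$\pi=\frac{1+\epsilon}2+\frac{1-\epsilon}2\cos m\vartheta .$$

This is a polynomial of degree $m$ in the frame mean, so it has a bounded readout. For $m=1$, the readout is $\epsilon+(1-\epsilon)V$.

For $t\in[\epsilon,1]$, choose $\varphi$ with $\frac{1+\epsilon}2+\frac{1-\epsilon}2\cos\varphi=t$. Draw $e^{i\vartheta}$ uniformly from the $m$-th roots of $e^{i\varphi}$, so that $\pi=t$. The probability of a frame sequence is a linear combination of $\cos j\vartheta$ with $j\le K$. The mean of $\cos j\vartheta$ is $\cos(j\varphi/m)$ if $m$ divides $j$, and zero otherwise. Given $t$, the probability of each frame sequence is therefore a polynomial in $t$ of degree at most $B$.

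**Step 2 (two hidden populations).** For small $\eta>0$, apply Lemma 7 with $I=[\epsilon,1-\eta]$, $z=0$ and $\ell=B$. Let $\sigma$ be $\tau/(1-t)$ plus an atom at $t=1$, with the mass of the atom chosen so that $\int t\,d\sigma=0$.

Any polynomial $g$ of degree at most $B$ can be written as $g(1)+(1-t)g_1(t)$, where $\deg g_1\le B-1$. Consequently,

$$\int t\,g(t)\,d\sigma=g(1)\int t\,d\sigma+\int t\,g_1(t)\,d\tau=0. \tag{7}$$

In both models, draw $t$ from $|\sigma|/\|\sigma\|$ and let $U=(t,\vartheta)$. In the first model, $\mu$ is the indicator of the positive atoms of $\sigma$. In the second, it is the indicator of the negative atoms.

The two models have the same law of frames and actions. By Step 1 and Eq. (7), they also give the same probability to each frame sequence jointly with $J=Y=1$. Their observed laws thus coincide. Their targets differ by

$$\frac{\int(1-t)\,d\sigma}{\int(1-t)\,d|\sigma|}=\frac1{\|\tau\|}=1\Big/T_B\Big(\frac{1-\eta+\epsilon}{1-\eta-\epsilon}\Big),$$

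which tends to $\delta_B$ as $\eta\to0$. □

## D PROOF OF THM. 5

Write $x=\mathbb E[\Phi(Z)\mid U]$, so that $\langle b_J,x\rangle=\pi$ and $\langle b_D,x\rangle=\rho$.

### D.1 Replay weights

**Lemma 8.** *Let $G(p)=\mathbb E\,\omega(N)$ for $N\sim\mathrm{Bin}(B-1,p)$. Then $\mathbb ES=G'(p)$, and*

$$0\le\omega\le8/\epsilon,\qquad |S|\le16/\epsilon^2,\qquad |G''|\le128/\epsilon^3 .$$

*For $p\ge\epsilon$, we have $1-e^{-\epsilon B/4}\le pG(p)\le1$.*

*Proof.* On $[0,1]$, we have $0\le\chi\le8/\epsilon$ and $|\chi'|\le16/\epsilon^2$. The derivative $\chi'$ is Lipschitz with constant $128/\epsilon^3$. The function $G$ is a Bernstein polynomial. Its first two derivatives are binomial averages of the first and second differences of $\omega$, multiplied by $B-1$ and $(B-1)(B-2)$. These differences use steps of size $1/B$ in $\chi$, which proves the first claims.

For the last claim, use

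$$p\,\Pr(N=j)\,\frac B{j+1}=\Pr\{\mathrm{Bin}(B,p)=j+1\}.$$

We have $\chi(t)\le1/t$, with equality for $t\ge\epsilon/4$. Hence

$$\Pr\{\mathrm{Bin}(B,p)\ge\epsilon B/4\}\le pG(p)\le1.$$

The Chernoff bound shows that the left side is at least $1-e^{-9\epsilon B/32}$. □

The expectation in Eq. (6) equals $\mathbb E[w\pi\mu\,G(\bar f_J)\bar f_D]$. That bound follows from $|G'|\le16/\epsilon^2$ and the last claim of the lemma.

### D.2 Linear functionals of the undersmoothed readout

**Lemma 9.** *There is an event $\mathcal E$, determined by the second fold, with $\Pr(\mathcal E)\ge1-\alpha/2$ and the following property. For $H\in\{J,D\}$, every fixed vector $c$, and every fixed bounded function $\gamma(U)$,*

$$\mathbb E\big[\mathbb I_{\mathcal E}\,|\langle c,\widetilde b_H-b_H\rangle|\big]\le6R\big\{2\|\gamma\|_\infty\sqrt\lambda+\|c-\mathbb E[\gamma x]\|\big\}.$$

*Proof.* Drop the subscript $H$, and condition on the hidden states in the second fold. Write

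$$F_i=x_i+e_i,\qquad F_i'=x_i+e_i',\qquad H_i=\langle b,x_i\rangle+\zeta_i .$$

The variables $e_i,e_i',\zeta_i$ are independent and centred. Also $\mathbb E\|e_i\|^2\le1/k$, the same holds for $e_i'$, and $\mathbb E\zeta_i^2\le1/4$.

*Step 1 (operator error).* Let $\Sigma_n=n^{-1}\sum_ix_i\otimes x_i$ and $M=\Sigma_n+\lambda I$. Then

$$\widehat\Sigma-\Sigma_n=\frac1n\sum_i\big(x_i\otimes e_i'+e_i\otimes F_i'\big).$$

Its expected squared Hilbert–Schmidt norm is at most $2/(nk)$. By Markov's inequality, $\mathcal E=\{\|\widehat\Sigma-\Sigma_n\|\le\lambda/2\}$ fails with probability at most $8/(nk\lambda^2)\le\alpha/2$.

On $\mathcal E$, every vector $g$ satisfies $\langle g,(\widehat\Sigma+\lambda I)g\rangle\ge\frac12\langle g,Mg\rangle$, so the inverse exists. Let $g$ solve $(\widehat\Sigma+\lambda I)^*g=c$, and put $\kappa=\|M^{-1/2}c\|$. Then $\frac12\|M^{1/2}g\|^2\le\langle g,c\rangle\le\kappa\|M^{1/2}g\|$, which gives

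$$\langle g,\Sigma_ng\rangle\le4\kappa^2,\qquad \|g\|\le2\kappa/\sqrt\lambda. \tag{8}$$

*Step 2 (error decomposition).* By the definition of $\widetilde b$,

$$\langle c,\widetilde b-b\rangle=\frac1n\sum_i\langle g,x_i\rangle\zeta_i+\langle g,\Xi\rangle-\lambda\langle g,b\rangle,$$

where

$$\Xi=\frac1n\sum_i\big(e_i\zeta_i-F_i\langle e_i',b\rangle\big),\qquad \mathbb E\|\Xi\|^2\le\frac{2R^2}{nk}.$$

The vector $g$ and the event $\mathcal E$ depend only on the hidden states and the frames, so they are independent of the $\zeta_i$. By Eq. (8), the expected absolute values of the three terms on $\mathcal E$ are at most

$$\frac\kappa{\sqrt n},\qquad \frac{2\sqrt2\,R\kappa}{\sqrt{\lambda nk}},\qquad 2R\kappa\sqrt\lambda .$$

Since $\lambda\ge1/n$ and $\lambda\ge(nk)^{-1/2}$, their sum is at most $6R\kappa\sqrt\lambda$.

*Step 3 (size of $\kappa$).* Put $c_n=n^{-1}\sum_i\gamma(U_i)x_i$. For every vector $v$, the Cauchy–Schwarz inequality gives $\langle v,c_n\rangle\le\|\gamma\|_\infty\|M^{1/2}v\|$. Therefore $\|M^{-1/2}c_n\|\le\|\gamma\|_\infty$, and

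$$\kappa\sqrt\lambda\le\|\gamma\|_\infty\sqrt\lambda+\|c-c_n\|.$$

Averaging over the hidden states gives $\mathbb E\|c-c_n\|\le\|c-\mathbb E[\gamma x]\|+\|\gamma\|_\infty n^{-1/2}$. This proves the lemma. □

### D.3 Error of the estimators

Below, $\lesssim$ hides constants depending only on $(R,\alpha,\epsilon)$. Since $k\ge K/(4m)$, we have $\sqrt\lambda\lesssim r_n$.

**Step 1 (pilot error).** The objective in Step 1 of the estimator is unbiased for $L_H(\langle b,\Phi\rangle)$. Both $\widehat\Sigma$ and $\widehat s_H$ are averages of i.i.d. terms of norm at most one. The uniform deviation of the objective over $\mathcal C$ therefore has expectation at most $(R^2+2R)/\sqrt n$. Let $\Delta_H^2=\mathbb E_U\langle\widehat b_H-b_H,x\rangle^2$. By Prop. 2,

$$\mathbb E\Delta_H^2\le(2R^2+4R+1)/\sqrt n. \tag{9}$$

**Step 2 (second-order remainder).** Let $\check\theta$ be Eq. (5) with $b_J,b_D$ in place of $\widetilde b_J,\widetilde b_D$. Its summands are bounded by a constant. Condition on the first fold, and write $p=\langle\widehat b_J,x\rangle$ and $\widehat\rho=\langle\widehat b_D,x\rangle$. Both lie in $[0,1]$.

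Given $U$, the coins are i.i.d. Bernoulli$(p)$. The variable $N$ does not involve block $B$, and $S$ involves neither block 1 nor block $B$. By Lemma 8, the conditional mean of $\check\theta$ is

$$\mathbb E\big[w\pi\mu\{G(p)\rho+G'(p)\widehat\rho\,(\pi-p)\}\big].$$

The expression in braces differs from $\rho G(\pi)$ by

$$\rho\{G(p)+G'(p)(\pi-p)-G(\pi)\}+G'(p)(\widehat\rho-\rho)(\pi-p).$$

Its mean absolute value is $\lesssim\Delta_J^2+\Delta_D^2$. Define $\theta_B=\mathbb E[w\rho\mu\,\pi G(\pi)]$. Eq. (9) and the bounded variance of the summands give

$$\mathbb E|\check\theta-\theta_B|\lesssim n^{-1/2}.$$

**Step 3 (linear terms).** We have

$$\widehat\theta-\check\theta=\langle\widehat c_D,\widetilde b_D-b_D\rangle+\langle\widehat c_J,\widetilde b_J-b_J\rangle,$$

where

$$\widehat c_D=\mathbb P_n[wJY\omega(N)\Phi_B],\qquad \widehat c_J=\mathbb P_n[wJYS\langle\widehat b_D,\Phi_B\rangle\Phi_1].$$

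These vectors are independent of the second fold. Given the first fold, their means have the form $\mathbb E[\gamma x]$, with $\gamma=w\pi\mu G(p)$ and $\gamma=w\pi\mu G'(p)\widehat\rho$ respectively. Both functions are bounded, and the expected distance of each vector from its mean is $\lesssim n^{-1/2}$.

Apply Lemma 9 conditionally on the first and third folds. Together with Step 2, this gives

$$\mathbb E\big[\mathbb I_{\mathcal E}|\widehat\theta-\theta_B|\big]\lesssim r_n .$$

**Step 4 (ratios).** Suppose $0\le\theta\le d$ and $d>0$, and let $t$ be the clipped ratio of estimates $\widehat\theta$ and $\widehat d$. Then

$$d\,|t-\theta/d|\le|\widehat\theta-\theta|+2|\widehat d-d|. \tag{10}$$

This is immediate if $\widehat d\le0$. Otherwise it follows from $\widehat d\,|t-\theta/d|\le|\widehat\theta-\widehat d\,\theta/d|$ and $|t-\theta/d|\le1$.

Apply Eq. (10) with $\theta=\theta_B$ and $d=\mathbb E[wD]$. Lemma 8 gives $|\theta_B/d-\psi|\le e^{-\epsilon B/4}$. Markov's inequality at level $\alpha/2$, together with $\Pr(\mathcal E)\ge1-\alpha/2$, proves the bound for $\widehat\psi$.

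For $\widehat\psi^\circ$, replacing $\widetilde b_D$ by $b_D$ makes the numerator and denominator unbiased averages of bounded terms. Lemma 9 controls this replacement, with $\gamma=w\pi\mu$ and $\gamma=w\pi$. Eq. (10) and Markov's inequality finish the proof. This argument does not involve $\epsilon$. □

## E PROOF OF THM. 6

We use Le Cam's two-point bound. Suppose the laws of the sample under two models are within $1/4$ in total variation. Then every estimator errs by at least half the gap between the targets, with probability at least $3/8$, in one of the models.

Let $U=u\in[-1,1]$. A frame equals $0$ with probability $1-1/m$, and equals $\pm1$ with probabilities $(1\pm u)/(2m)$. Let $v_*$ be the first nonzero frame of a block, or zero if there is none. Take $\Phi=(1,v_*)/\sqrt2$.

We use two readouts for $J$, namely $1/2$ and $1/2-v_*/4$. They and their complements satisfy Eq. (4) with $R=1$. The second gives

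$$\pi=\frac{1-\beta u}2,\qquad \beta=\frac{1-(1-1/m)^m}2\in[0.31,\,0.5].$$

**Part (a).** Let $s=\frac14\max\{n^{-1/2},(m/nK)^{1/4}\}$, and set $\mu=\mathbb I\{u>0\}$ in both models.

- In model I, $u=\pm s$ with equal probabilities, and $\pi=(1-\beta u)/2$.
- In model II, $u=\pm s$ with probabilities $(1\mp\beta s)/2$, and $\pi=1/2$.

The values of $\psi$ are $(1+\beta s)/2$ and $(1-\beta s)/2$. The values of $\psi^\circ$ are $1/2$ and $(1-\beta s)/2$.

Let $Q_\pm$ be the law of all $K$ frames when $u=\pm s$. On $J=1$, both models give mass $(1\mp\beta s)/4$ to $u=\pm s$, so their observed laws agree there. On $J=0$, the laws are

$$\tfrac14\{(1+\beta s)Q_++(1-\beta s)Q_-\}\quad\text{and}\quad\tfrac14\{(1-\beta s)Q_++(1+\beta s)Q_-\}.$$

For one frame, the squared Hellinger distance is $2(1-\sqrt{1-s^2})/m\le2s^2/m$. By subadditivity,

$$\Lambda:=\sum\frac{(Q_+-Q_-)^2}{Q_++Q_-}\le2\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le4\min\{1,Ks^2/m\}. \tag{11}$$

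Each law on $J=0$ is at least $(Q_++Q_-)/8$. The chi-squared divergence for one video is therefore at most

$$2\beta^2s^2\Lambda\le2s^2\min\{1,Ks^2/m\}\le\frac1{8n}.$$

The Kullback–Leibler divergence for $n$ videos is at most $1/8$, so Pinsker's inequality bounds the total variation by $1/4$. Half the gap is at least $\beta s/4\ge r_n/200$ for both targets.

**Part (b).** Use $\pi=(1-\beta u)/2$ in both models. Let $\ell=\lceil\frac\eta2\log n\rceil$, and apply Lemma 7 with $I=[-1,1]$ and $z=1/\beta$. Then $\|\tau\|\le(2/\beta)^\ell\le7^\ell$. Draw $u$ from $|\tau|/\|\tau\|$. Let $\mu$ indicate the positive atoms of $\tau$ in one model and the negative atoms in the other.

Since $\rho$ is linear in $u$ and equals 1 at $z$, the targets differ by

$$\frac{\int\rho\,d\tau}{\int\rho\,d|\tau|}\ge7^{-\ell}\ge n^{-\eta}/7 .$$

A frame sequence with fewer than $\ell$ nonzero entries has probability $g(u)$, where $g$ is a polynomial of degree below $\ell$. Since $\pi$ vanishes at $z$, we have $\int\pi g\,d\tau=0$. The observed laws therefore agree on all such sequences. The remaining sequences have probability

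$$\Pr\{\mathrm{Bin}(K,1/m)\ge\ell\}\le\Big(\frac{eK}{m\ell}\Big)^\ell .$$

With $c_\eta=\frac\eta2e^{-1-6/\eta}$, this is at most $n^{-3}$. The total variation for $n$ videos is then at most $n^{-2}\le1/4$. □

## F PROOF OF PROP. 1

### F.1 Conditioning

Let $\mathcal G$ be generated by the context and the frames. Since $D=1-J$, conditioning on $\mathcal G$ shows that the adjustment formula minus $\theta$ equals

$$\mathbb E\left[\frac{\mathrm{Cov}(\pi,\mu\mid\mathcal G)}{\mathbb E(\pi\mid\mathcal G)}\right].$$

The average of the readouts over the frames estimates $\pi$ with mean squared error at most $1/(4K)$. Hence $\mathbb E\,\mathrm{Var}(\pi\mid\mathcal G)\le1/(4K)$. The Cauchy–Schwarz inequality and $\pi\ge1/4$ bound the bias by $K^{-1/2}$.

For the lower bound, use model I of Sec. E with $m=1$ and $s=1/(2\sqrt K)$. Then $\beta=1/2$ and $\mathrm{Cov}(\pi,\mu\mid\mathcal G)=-\beta s\,\mathrm{Var}(\mu\mid\mathcal G)$. By Eq. (11),

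$$\mathbb E\,\mathrm{Var}(\mu\mid\mathcal G)=(2-\Lambda)/8\ge1/8.$$

The absolute bias is thus at least $\beta s/8=K^{-1/2}/32$. □

### F.2 Different cameras

**Upper bound.** Consider two models with the same observed law. Denote their propensities by $\pi$ and $\pi'$, and their readouts from frame $j$ by $q_j$ and $q_j'$.

For $j\ne l$, the observable quantity $\mathbb E[(q_j-J)(q_l'-J)]$ equals $\mathbb E[\pi(1-\pi)]$ in the first model. It equals $\mathbb E[\pi'(1-\pi')]$ in the second. Call this common value $v$.

In the second model, put $e_j=\mathbb E[q_j\mid U]-\pi'$. The observable quantity $\mathbb E[(q_j-J)(q_l-J)]$ equals $v$ in the first model and $v+\mathbb E[e_je_l]$ in the second. The $e_j$ are therefore orthogonal, and each is bounded by one.

It follows that $\widehat q=K^{-1}\sum_jq_j$ estimates the propensity with mean squared error at most $5/(4K)$ in both models. In each model, $\theta=\mathbb E[JY\{\chi(\pi)-1\}]$ with its own propensity. Since $\chi$ is Lipschitz, both values of $\theta$ lie within $O(K^{-1/2})$ of the observable quantity $\mathbb E[JY\{\chi(\widehat q)-1\}]$.

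**Lower bound.** Let $u$ and all $W_j,W_j'$ be independent standard normal variables. Set $V_j=(u+W_j,\,u+W_j')$, and let $\bar V$ and $\bar V'$ be the averages of the two coordinates. Define

$$\pi(u)=\tfrac14+\tfrac12\Pr(u+W_1>0\mid u),\qquad \kappa=(2K+1)/\sqrt K .$$

In the first model, $U=(u,W_1',\dots,W_K')$, and the sign of the first coordinate of each frame gives a readout. In the second, $U=(u,W_1,\dots,W_K)$, and the second coordinate plays this role. Set $\mu=\frac12+h/\pi$ in the first model and $\mu=\frac12+h'/\pi$ in the second, where

$$h=\tfrac18\sin\big(\kappa u-2\sqrt K\,\bar V'\big),\qquad h'=-\tfrac18\sin\big(\kappa u-2\sqrt K\,\bar V\big).$$

Both choices of $\mu$ lie in $[0,1]$, and each is a function of the hidden state of its model.

Given the frames, $u$ is normal with mean $K(\bar V+\bar V')/(2K+1)$ and variance $1/(2K+1)$. Hence $h$ and $h'$ have the same conditional mean,

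$$\tfrac18\,e^{-\kappa^2/(4K+2)}\sin\big(\sqrt K(\bar V-\bar V')\big).$$

The observed laws therefore coincide.

On the other hand, $\mathbb E[h\mid u]=-\mathbb E[h'\mid u]=\frac18e^{-2}\sin(u/\sqrt K)$. The two values of $\theta$ thus differ by

$$\tfrac14e^{-2}\,\mathbb E\big[\sin(u/\sqrt K)\{1/\pi(u)-1\}\big].$$

By dominated convergence, $\sqrt K$ times this difference tends to $\frac14e^{-2}\,\mathbb E[u/\pi(u)]$. The limit is nonzero because $\pi$ is strictly increasing. □
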